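# Honest-but-Curious Oblivious Transfer to Many Receivers: The Equivocation Bound Is Asymptotically Tight under Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much oblivious transfer (OT) one noisy broadcast can support when many receivers share it. A sender runs independent string OTs with $K$ receivers whose channel noises are independent. All parties are honest-but-curious, and up to $t$ receivers may collude, with or without the sender. Suppose that every receiver has the same finite channel, with distinct rows. We show that the sum capacity equals $\frac{K}{2K-t}\max_{P_X}H(X|Y_1,\dots,Y_t)$ up to a relative error that is exponentially small in $K$, uniformly in $t$. For $t=1$ it therefore tends to half the maximal equivocation. For a binary symmetric channel with crossover probability $0<p<1/2$ this limit is $h(p)/2$, which increases as the channel gets worse. For fixed $t$ we also treat the common rate of unequal receivers. For Gaussian channels we determine the capacity region to within half a bit per constraint. With a fixed common signal-to-noise ratio and fixed $t$, the sum capacity is $\frac14\log K+O(1)$.

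## 1 Introduction

In oblivious transfer [1, 2], Alice holds two strings and Bob obtains the one he chooses. Bob learns nothing about the other string, and Alice learns nothing about his choice. OT suffices for general secure computation [3], and noisy channels provide it without computational assumptions [4]. The best rate per channel use is the OT capacity [5, 6].

Mishra, Dey, Prabhakaran and Diggavi [10] studied two simultaneous OTs over an erasure broadcast channel. Aghaee, Deppe and Boche [11] posed the problem for general two-receiver broadcast channels, with and without collusion. For colluding parties they give the *equivocation bound*
$$R_1+R_2\le \max_{P_X}H(X|Y_1,Y_2).$$
The protocols in both papers require erasure channels.

We ask whether a general noisy broadcast can convert all of its equivocation into OT, provided that enough receivers share it. For honest-but-curious parties and independent noises, the answer is yes, up to an exponentially small remainder. With $K$ receivers and coalitions of at most $t$ of them, we prove the following.

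- If all receivers have the same finite channel with distinct rows, the equivocation bound gives the sum capacity up to a factor $1-2^{-\Omega(K)}$, for every $1\le t\le K$ (Theorem 3). For the binary symmetric channel (BSC) with $0<p<1/2$, an exponentially small loss is unavoidable (Corollary 1).
- If the channels come from a fixed finite family of such channels and $t$ is fixed, the best-informed coalition determines the largest common rate, again up to an exponentially small error (Theorem 4).
- For Gaussian channels we find the capacity region to within half a bit per constraint. Every single rate is below one bit, yet for equal channels and fixed $t$ the sum capacity grows as $\frac14\log K$ (Theorem 5).

Section 2 explains the idea, and Section 3 collects the tools. Section 4 discusses earlier work. Sections 5 and 6 contain the model and the results, and Section 7 concludes. The proofs are in the appendices.

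## 2 Motivation

This section is informal. Alice needs $2K$ keys, one for each string, and she must derive them all from her input $X^n$. A coalition of $t$ receivers may know $t$ of them. The other $2K-t$ keys have to fit into the coalition's uncertainty about $X^n$. At a common rate $R$, this suggests
$$(2K-t)R\le H(X|Y_1,\dots,Y_t).$$

Time division can be far from this bound, because its sum rate is at most the Shannon capacity of one link. The receivers must therefore use the same channel inputs. This creates a difficulty that a single receiver does not face. If each receiver's public discussion reveals a noisy version of $X^n$, then many discussions together reveal almost all of $X^n$.

In our protocol a receiver discloses a hash of his output whose length is only about the entropy of his noise. Alice replies with $o(n)$ bits. She ends up with two sequences, his true output and a *decoy*, and cannot tell which is which. For key extraction, the decoy is as good as a fresh output of the same channel. Alice thus holds $2K$ noisy copies of $X^n$, and for large $K$ these carry almost all of its entropy.

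## 3 Preliminaries

Logarithms are binary, $h$ is the binary entropy function, and distance means total variation distance. For $A\subseteq[K]=\{1,\dots,K\}$ we write $Y_A=(Y_i)_{i\in A}$ and $R(A)=\sum_{i\in A}R_i$, and similarly for other vectors.

We use the following form of the distributed leftover hash lemma [5, 15].

**Lemma 1.** Let $p$ be a sub-probability distribution of finite-valued $(S_1,\dots,S_m,\Theta)$, where $\Theta$ takes at most $N$ values. Let $\kappa_j$ be independent two-universal hash functions with $k_j$ output bits, and let $p_\kappa$ be the induced distribution of $(\kappa_1(S_1),\dots,\kappa_m(S_m),\Theta)$. Suppose that
$$p(s_L,\theta)\le 2^{-k(L)-\sigma}/N$$
for all nonempty $L\subseteq[m]$ and all $s_L,\theta$. Then
$$\mathbb E_\kappa\sum_{a,\theta}\bigl|p_\kappa(a,\theta)-2^{-k([m])}p(\theta)\bigr|\le 2^{(m-\sigma)/2}.$$

**Lemma 2** ([16]). Let $M$ take values in a finite set $\mathcal M$. If two laws of $(M,V)$ are within distance $\delta$, then their values of $H(M|V)$ differ by at most $2\delta\log|\mathcal M|+(1+\delta)h\bigl(\frac{\delta}{1+\delta}\bigr)$.

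This bound does not depend on the alphabet of $V$, so it extends to real-valued observations by quantization.

For a channel $W$, let $Y^{(m)}$ denote $m$ outputs that are independent given one input $X$. For a finite channel, put
$$E_m=\max_{P_X}H(X|Y^{(m)}),\qquad \beta=\max_{x\ne x'}\ \inf_{0<\lambda<1}\sum_yW(y|x)^\lambda W(y|x')^{1-\lambda}.$$
If the rows of $W$ are distinct, then $\beta<1$.

**Lemma 3.**

(a) The sequence $I(X;Y^{(m)})$ is concave in $m$.

(b) Let $X\in\mathcal X$ be observed through $m$ independent finite channels, each satisfying $\sum_y\sqrt{W(y|x)W(y|x')}\le\gamma$ for all $x\neq x'$. The entropy of $X$ given the outputs is at most $2|\mathcal X|\gamma^m$. If $X$ is binary, it is at most $\gamma^m$.

(c) If $0<\beta<1$, then $E_m=\beta^{m+o(m)}$. If $\beta=0$, then $E_1=0$.

Lemmas 1 and 3 are proved in Appendix A.

## 4 Related Work

For one receiver, Ahlswede and Csiszár [6] proved
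$$C_{\rm OT}\le\max_{P_X}\min\{I(X;Y),H(X|Y)\}.$$
Rao and Prabhakaran [7] sharpened this to
$$C_{\rm OT}\le\max_{P_X}\ \min_{Q-X-Y}\bigl[I(X;Q|Y)+I(X;Y|Q)\bigr].$$
Our converse extends their auxiliary variable to coalitions, using Maurer's argument for secret key agreement [12].

Lower bounds for the BSC were long based on emulating erasures [6, 8]. Koyama and Watanabe [9] recently used *reverse reconciliation*, in which Alice decodes two candidates for Bob's sequence, and obtained the rate $h(2p(1-p))-h(p)$. They report having first reached this rate with an interactive protocol. Theirs is the closest construction to ours, and our inner bound gives the same rate for one BSC receiver. In their published BSC protocol, however, Bob announces a noisy version of his output. If $K$ receivers did this on the same transmission, the equivocation of $X$ would fall exponentially in $K$, by Lemma 3(b).

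Our reconciliation step draws on interactive hashing [13] and on the slicing of sequences by likelihood in interactive source coding [14].

For two colluding receivers with independent erasures, the bounds of [10] coincide unless both erasure probabilities exceed $1/2$. We do not improve them. The paper [11] gives outer bounds for general two-receiver channels. We know of no earlier capacity result, exact or asymptotic, for simultaneous OTs over broadcast channels other than erasure channels.

## 5 System Model

Alice is connected to Bob-1, …, Bob-$K$ by a memoryless broadcast channel $\prod_iW_i(y_i|x)$. We consider two cases.

- **Finite channels.** All alphabets are finite.
- **Gaussian channels.** Here $Y_i=\sqrt{\rho_i}\,X+\xi_i$, with $\rho_i>0$ and independent standard normal $\xi_i$. Every input sequence satisfies $\sum_{l=1}^nx_l^2\le n$.

Alice holds strings $M_{i0},M_{i1}\in\{0,1\}^{k_i}$ for each $i$, denoted collectively by $M$. Bob-$i$ holds a bit $Z_i$. These inputs are independent and uniform, and each party has independent private randomness.

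The $n$ channel uses may be interleaved with finitely many rounds of public discussion. Everyone sees the transcript $\mathbf C$. Alice's final view is $V_0$ and Bob-$i$'s is $V_i$. A view contains the party's input, randomness, channel symbols and $\mathbf C$. Bob-$i$ computes an estimate $\hat M_i$ from $V_i$.

For a coalition $T\subseteq[K]$, let $M^T$ be the strings that it must not learn. These are $M_{i,Z_i\oplus1}$ for $i\in T$, and both $M_{i0},M_{i1}$ for $i\notin T$.

**Definition 1.** Fix $1\le t\le K$. A rate vector $R$ is achievable if there are protocols with $k_i/n\to R_i$ and
$$\Pr[\hat M_i\ne M_{iZ_i}]\to0\qquad\text{for all } i,\tag{1}$$
$$I(M^T,Z_{T^c};V_T)\to0\qquad\text{for }1\le|T|\le t,\tag{2}$$
$$I(Z_{T^c};V_0,V_T)\to0\qquad\text{for }0\le|T|\le t.\tag{3}$$
The capacity region $\mathcal C$ is the closure of the set of achievable vectors. Its largest sum rate is $C_{\rm sum}$, and its largest common rate is $C_{\rm sym}$.

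For $K=t=2$ these are the conditions for colluding parties in [10, 11], with the whole transcript public. For $t=1$ they are stronger than the non-colluding conditions of [11], which do not hide one receiver's strings from the other. Limits in $K$ are always taken after $n\to\infty$.

## 6 Main Results

Call $(T,A,B)$ *admissible* if $1\le|T|\le t$, $A\subseteq T^c$ and $B\subseteq[K]$. The set $A$ indexes chosen strings and $B$ indexes unchosen strings. All of these must be hidden from $T$.

### 6.1 Outer bound

**Theorem 1.** Let $R\in\mathcal C$. For a finite channel there is an input distribution such that
$$R(A)+R(B)\le I(X;Y_A,Q|Y_T)+I(X;Y_B|Q)\tag{4}$$
for all admissible triples and every output $Q$ of a further independent finite channel with input $X$. In particular, $Q=X$ gives
$$2R([K])-R(T)\le H(X|Y_T)\qquad\text{for }1\le |T|\le t.\tag{5}$$
For a Gaussian channel, (4) holds with standard normal $X$ and any further independent Gaussian observation $Q$.

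*Proof.* See Appendix B.

### 6.2 Protocols and inner bound

Fix a finitely supported input distribution $P_X$ and finite-valued functions $U_i=g_i(Y_i)$. For finite channels we may take $U_i=Y_i$. Put $H_i=H(U_i|X)$.

We first describe the discussion with one receiver, assume $H_i>0$, and drop the index $i$. Let $q(u|x)$ be the law of $U^n$ given $X^n=x$. Put $\iota(u)=-\log q(u|x)$ and $d=\lceil n^{0.1}\rceil$. Given $x$, we use the following terms.

- A sequence $u$ is a *candidate* if $|\iota(u)-nH|\le n^{0.6}$.
- Its *class* is $\lfloor d\,\iota(u)\rfloor$.
- Its *level* is $\ell(u)=\lfloor\iota(u)\rfloor-\lceil0.8\log n\rceil$.

There are $O(n^{0.7})$ classes, and the class determines the level. Probabilities within a class differ by a factor of at most $2^{1/d}$. For large $n$, all levels lie in a fixed interval $[\ell_0,\ell_1]\subseteq[1,nH+n^{0.6}]$ of length $O(n^{0.6})$. The definition of the level gives
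$$n^{0.8}q(u|x)\le2^{-\ell(u)}\le4n^{0.8}q(u|x).\tag{6}$$

---

**Protocol 1: Pairing an output with a decoy**

1. Alice publishes independent, uniformly random functions $F:\mathcal U^n\to\{0,1\}^{\ell_1}$ and $G:\mathcal U^n\to\{0,1\}^d$. Let $F_\ell$ denote the first $\ell$ bits of $F$.
2. She privately groups the candidates by their class and their value $F_{\ell(u)}(u)$. She splits each group into pairs $(u^0,u^1)$ in lexicographic order, leaving at most one sequence unpaired.
3. For $\ell=\ell_0,\dots,\ell_1$:
   - Bob announces the bits of $F_\ell(U^n)$ that he has not yet sent.
   - Alice lists $(G(u^0),G(u^1))$ for all pairs of level $\ell$ with this hash value. She aborts instead if the total number of listed pairs would exceed $n^{0.85}$.
   - If $G(U^n)$ occurs in the list, Bob takes its first occurrence. He announces which pair contains it and keeps its position $J\in\{0,1\}$ secret. The run stops, and Alice keeps that pair.
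4. If Bob never finds a match, he aborts.

---

Let $\tau$ be the transcript, excluding $F$ and $G$. After an abort, set $J=0$. A run that does not abort is *correct* if $u^J=U^n$, and *wrong* otherwise. In a correct run, the decoy is $\tilde U=u^{J\oplus1}$.

**Lemma 4.** Let $X^n$ be i.i.d. with law $P_X$.

(a) The probability of an abort tends to zero. The probability of a wrong run is at most $2n2^{-d}$.

(b) Replacing $J$ by an independent fair bit changes the law of $(X^n,F,G,\tau,J)$ by $o(1)$.

(c) For all $x,u,u'$,
$$\Pr[\text{correct},\tilde U=u'\mid X^n=x,U^n=u]\le4n^{0.8}q(u'|x).$$

(d) Given $(X^n,F,G)$, the probability of a correct run with a prescribed $(\tau,J)$ is at most $2^{-nH+n^{0.6}}$. There are at most $2^{nH+o(n)}$ transcripts without an abort, and at most $2^{o(n)}$ of them are compatible with a given $(U^n,F)$.

*Proof.* See Appendix C.

---

**Protocol 2: Simultaneous OT to $K$ receivers**

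1. Alice transmits an i.i.d. sequence $X^n$ with law $P_X$. In the Gaussian case she aborts instead if the sequence violates the power constraint.
2. She runs Protocol 1, with fresh randomness, with each Bob-$i$ who has $R_i>0$. She obtains pairs $(u_i^0,u_i^1)$. If any run aborts, everyone stops.
3. Each of these receivers announces $D_i=Z_i\oplus J_i$.
4. Alice publishes independent two-universal hash functions $\kappa_{i0},\kappa_{i1}$ with $k_i=\lfloor nR_i\rfloor$ output bits, together with
$$M_{ib}\oplus\kappa_{ib}\bigl(u_i^{\,b\oplus D_i}\bigr),\qquad b=0,1.$$
5. Bob-$i$ decrypts ciphertext $Z_i$ with $\kappa_{iZ_i}(U_i^n)$.

---

Let $U_1',\dots,U_K'$ be fresh copies of $U_1,\dots,U_K$. Given $X$, they have the same laws as the $U_i$ and are independent of each other and of $Y_{[K]}$.

**Theorem 2.** Let $P_X$ have finite support, with $\mathbb EX^2<1$ in the Gaussian case. Then $\mathcal C$ contains every $R\ge0$ such that
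$$R(A)+R(B)\le I(X;U_A,U_B'|Y_T)\tag{7}$$
for all admissible triples.

*Proof.* See Appendix D.

### 6.3 Capacity with many receivers

Inputs that produce the same output distribution at every receiver can be merged. The assumption of distinct rows in the next theorem therefore loses no generality.

**Theorem 3.** Let all receivers have the same finite channel $W$, with distinct rows. For all $1\le t\le K$,
$$E_t-E_{2K}\ \le\ \Bigl(2-\frac tK\Bigr)C_{\rm sum}\ \le\ E_t.$$
If $\beta=0$, then $C_{\rm sum}=0$. Otherwise, uniformly in $t$,
$$C_{\rm sum}=\frac{K}{2K-t}\,E_t\,(1-\eta),\qquad0\le\eta\le\beta^{K-o(K)}.$$
In particular, $C_{\rm sum}\to\frac12\max_{P_X}H(X|Y_1,\dots,Y_t)$ for fixed $t$.

The case $t=K$ is the $K$-receiver form of the colluding model of [11]. There the theorem says that the ratio of $C_{\rm sum}$ to the equivocation bound tends to one whenever the bound is positive.

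**Corollary 1.** For the BSC with $0<p<1/2$ and all $1\le t\le K$,
$$\frac12\Bigl(\frac p{1-p}\Bigr)^{2(1-2p)K}\ \le\ E_t-\Bigl(2-\frac tK\Bigr)C_{\rm sum}\ \le\ \bigl(4p(1-p)\bigr)^K,$$
where $E_1=h(p)$.

For example, take $p=0.4$, $K=300$ and $t=1$. Then $C_{\rm sum}=0.4863$ to four decimal places. Time division cannot exceed $1-h(0.4)<0.03$.

**Theorem 4.** Fix $t$ and a finite family $\mathcal W$ of finite channels on $\mathcal X$, each with distinct rows. Let $\gamma<1$ be the largest value of $\sum_y\sqrt{W(y|x)W(y|x')}$ over $W\in\mathcal W$ and $x\ne x'$. For all sufficiently large $K$ and all $W_1,\dots,W_K\in\mathcal W$,
$$E-2|\mathcal X|\gamma^{2K-t}\le(2K-t)\,C_{\rm sym}\le E,\qquad\text{where }E=\max_{P_X}\min_{|T|=t}H(X|Y_T).$$

**Theorem 5.** For a Gaussian channel, put
$$\Gamma(T,A,B)=\frac12\log\Bigl(1+\frac{\rho(A)+\rho(B)}{1+\rho(T)}\Bigr).$$
The region $\mathcal C$ contains every $R\ge 0$ with $R(A)+R(B)\le\Gamma(T,A,B)$ for all admissible triples. Conversely, every $R\in\mathcal C$ satisfies these inequalities with $\Gamma+\frac12$ in place of $\Gamma$. If all $\rho_i=\rho$, then
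$$0\le\Bigl(2-\frac tK\Bigr)C_{\rm sum}-\frac12\log\frac{1+2K\rho}{1+t\rho}\le\frac12.$$
Hence $C_{\rm sum}=\frac14\log K+O(1)$ for fixed $\rho$ and $t$.

The triple $(\{i\},\emptyset,\{i\})$ shows that each individual rate is less than one bit, at any signal-to-noise ratio.

*Proofs.* Theorems 3–5 and Corollary 1 are proved in Appendix E.

## 7 Conclusion

For honest-but-curious parties and identical finite channels with independent noises, many receivers can together use almost all of a coalition's uncertainty about the input as OT key material. For Gaussian channels the same protocol gives a logarithmic gain in the number of receivers.

We have not determined the exact capacity at finite $K$, or the exact exponent of the remainder in Corollary 1. Our proofs do not cover correlated noises or malicious parties, and Alice's search through the candidates takes exponential time.

## Appendix A: Proofs of Lemmas 1 and 3

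**Lemma 1.** Put $k=k([m])$. Two tuples that agree exactly on the coordinates in $L$ have the same hash values with probability at most $2^{-k+k(L)}$. For each $\theta$, therefore,
$$\mathbb E\sum_ap_\kappa(a,\theta)^2\le2^{-k}p(\theta)^2+\sum_{L\ne\emptyset}2^{-k+k(L)}\,p(\theta)\max_{s_L}p(s_L,\theta).$$
By the hypothesis,
$$\mathbb E\sum_a\bigl(p_\kappa(a,\theta)-2^{-k}p(\theta)\bigr)^2\le2^{-k+m-\sigma}p(\theta)/N.$$
Sum over $\theta$ and apply the Cauchy–Schwarz inequality to the at most $2^kN$ pairs $(a,\theta)$. ∎

**Lemma 3.** (a) The increment $I(X;Y_{m+1}|Y^{(m)})$ equals $I(X;Y)-I(Y_{m+1};Y^{(m)})$, which is nonincreasing in $m$.

(b) Shannon entropy is at most the Rényi entropy of order $1/2$. So every distribution $\mu$ satisfies
$$H(\mu)\le2\log\sum_x\sqrt{\mu(x)}\le2\sum_{x\ne x'}\sqrt{\mu(x)\mu(x')}.$$
For the posterior $\mu$ of $X$, independence of the channels gives
$$\mathbb E\sqrt{\mu(x)\mu(x')}\le\gamma^m\sqrt{P_X(x)P_X(x')}.$$
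The square roots on the right sum to at most $|\mathcal X|$. In the binary case, use $h(v)\le2\sqrt{v(1-v)}$ instead.

(c) For any prior, the maximum likelihood estimate of $X$ errs with probability at most $|\mathcal X|\beta^m$. Fano's inequality then gives $E_m\le\beta^{m-o(m)}$.

For the reverse inequality, take the uniform prior on a pair of inputs attaining $\beta$. Chernoff's theorem [17] states that the least error probability for this pair is $\beta^{m+o(m)}$. The equivocation is at least twice that probability, since $h(v)\ge2\min\{v,1-v\}$.

If $\beta=0$, the rows have disjoint supports, and one output determines $X$. ∎

## Appendix B: Proof of Theorem 1

Add a silent observer who receives $Q_l$ when Alice sends $X_l$. Let $P^z$ be the time average of the input laws given $Z=z$.

**A bound on shared information.** Let $\mathcal A,\mathcal B$ be disjoint sets of receivers, either of which may include the silent observer. We claim that
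$$I(M;V_{\mathcal A}\mid V_{\mathcal B},\mathbf C,Z=z)\le n\,I_{P^z}(X;Y_{\mathcal A}|Y_{\mathcal B}).\tag{8}$$

Condition on $Z=z$. At any moment, let $\Omega_{\mathcal A}$ and $\Omega_{\mathcal B}$ be the private data held so far by the two sets. Let $\Omega$ be the private data of Alice and the remaining receivers, and let $C$ be the current transcript. The quantity
$$\Phi=I(\Omega;\Omega_{\mathcal A}|\Omega_{\mathcal B},C)$$
starts at zero. A public message is a function of $C$ and one of the three collections, so it cannot increase $\Phi$.

Consider channel use $l$, and omit its time index. The input $X$ is a function of $(\Omega,C)$. The new outputs of the remaining receivers depend only on $X$ and independent noise, so they can be left out of $\Omega$. The new value of $\Phi$ is
$$I(\Omega;\Omega_{\mathcal A}|\Omega_{\mathcal B},C,Y_{\mathcal B})+I(\Omega;Y_{\mathcal A}|\Omega_{\mathcal A},\Omega_{\mathcal B},C,Y_{\mathcal B}).$$
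The first term is at most $I(\Omega,Y_{\mathcal B};\Omega_{\mathcal A}|\Omega_{\mathcal B},C)$, which equals the old value of $\Phi$. The second is at most $I(X;Y_{\mathcal A}|Y_{\mathcal B})$, because the channel is memoryless. This last expression is concave in the input law. Summing over $l$ proves (8).

**Comparison of two choice vectors.** Let $R$ be achievable. Subscripts 0 and 1 denote conditioning on the all-zero and all-one choice vectors, and $P^0,P^1$ are the corresponding input laws. Each of these vectors has probability $2^{-K}$, which does not depend on $n$. Put
$$M'=(M_{i0})_{i\in A},\qquad M''=(M_{i1})_{i\in B}.$$

Under the all-zero choice, $M'$ and $M''$ are parts of $M^T$, and $M'$ can be decoded from $V_A$. By (2), Fano's inequality and (8),
$$\begin{aligned}
k(A)+k(B)&=H_0(M',M''|V_T)+o(1)\\
&\le I_0(M',M'';V_A,Q^n|V_T)+H_0(M''|Q^n,\mathbf C)+o(n)\\
&\le nI_{P^0}(X;Y_A,Q|Y_T)+H_0(M''|Q^n,\mathbf C)+o(n).
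\end{aligned}$$

By (3) with $T=\emptyset$ and Pinsker's inequality, the laws of $(M,X^n,\mathbf C)$ under the two choices are within distance $o(1)$. This remains true when $Q^n$ is added, since it is generated from $X^n$ and influences nothing else. Under the all-one choice, $M''$ can be decoded from $V_B$. Lemma 2, Fano's inequality and (8) give
$$\begin{aligned}
H_0(M''|Q^n,\mathbf C)&\le H_1(M''|Q^n,\mathbf C)+o(n)\\
&\le I_1(M'';V_B|Q^n,\mathbf C)+o(n)\\
&\le nI_{P^1}(X;Y_B|Q)+o(n).
\end{aligned}$$

The laws $P^0$ and $P^1$ are within distance $o(1)$, and they depend on neither $Q$ nor the triple. For finite channels, a common subsequential limit gives (4). Compactness extends the conclusion to the closure of the achievable set.

For Gaussian channels, both laws have second moment at most one. Gaussian vectors maximize conditional differential entropy for a given covariance, so
$$I(X;Y_{\mathcal A}|Y_{\mathcal B})\le\frac12\log\frac{1+\rho(\mathcal A)+\rho(\mathcal B)}{1+\rho(\mathcal B)},\tag{9}$$
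with equality for standard normal $X$. This proves the Gaussian statement. ∎

## Appendix C: Proof of Lemma 4

**(a)** An abort requires one of three events.

1. $U^n$ is not a candidate. By Chebyshev's inequality, this has probability $O(n^{-0.2})$.
2. $U^n$ is an unpaired candidate. A class of level $\ell$ has at most $2^\ell$ unpaired members. By (6), each has probability at most $2^{-\ell}n^{-0.8}$. Summing over the classes gives $O(n^{-0.1})$.
3. The lists are too long. Every listed $u\ne U^n$ satisfies $F_{\ell(u)}(u)=F_{\ell(u)}(U^n)$. By (6), the expected number of such candidates is at most $\sum_u2^{-\ell(u)}\le4n^{0.8}$. By Markov's inequality, this event has probability $O(n^{-0.05})$.

To bound the probability of a wrong run, consider the sequences that Alice would list if Bob never stopped. There are at most $2n^{0.85}$ of them. They are determined by $(X^n,U^n,F)$, which is independent of $G$. Each one other than $U^n$ has the same $G$-value as $U^n$ with probability $2^{-d}$. A union bound finishes the proof of (a).

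**(b)** Fix $(X^n,F,G)$. The run is then a deterministic function of $U^n$. Let $\mathcal G$ be the set of sequences $u$ such that the runs on $u$ and on its partner are both correct. Partners have probabilities within a factor $2^{1/d}\le2$. Averaging over $(X^n,F,G)$ therefore gives
$$\Pr[U^n\notin\mathcal G]\le3\Pr[\text{the run is not correct}]=o(1).$$

Two partners in $\mathcal G$ have the same hash prefixes up to their common level, so they receive the same lists. Both runs stop at that level and point to the same pair. They thus give the same $\tau$ and opposite values of $J$. The distance in (b) is consequently at most $\Pr[U^n\notin\mathcal G]+2^{1/d}-1=o(1)$.

**(c)** The event requires that $u'\ne u$ is a candidate with $F_{\ell(u')}(u')=F_{\ell(u')}(u)$. This equality has probability $2^{-\ell(u')}$. Now apply (6).

**(d)** In a correct run, $(X^n,F,G,\tau,J)$ determines $U^n$, and $U^n$ is a candidate. This gives the probability bound.

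A transcript consists of a hash prefix of at most $nH+n^{0.6}$ bits, the stopping level, the list lengths, at most $2n^{0.85}$ values of $G$, and a pointer. Everything except the prefix can be written with $O(n^{0.95})$ bits. Given $(U^n,F)$, the stopping level determines the prefix. ∎

## Appendix D: Proof of Theorem 2

Receivers with $R_i=0$ stay silent. They may belong to $T$, but we omit them from all other index sets and sums. Every other receiver has $H_i>0$. Indeed, $H_i=0$ would give $U_i'=U_i$, and then (7) for $(\{i\},\emptyset,\{i\})$ would force $R_i=0$.

Since $\mathcal C$ is closed, we may scale $R$ down slightly. We can then assume that (7) holds with slack $3\varepsilon>0$ whenever $A\cup B\ne\emptyset$.

In the Gaussian case, the abort in Step 1 has vanishing probability. It only removes probability mass from the events bounded below.

**Correctness.** In a correct run, $u_i^{Z_i\oplus D_i}=u_i^{J_i}=U_i^n$. So (1) follows from Lemma 4(a).

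**Privacy of the choices.** The runs of Protocol 1 use neither $M$ nor $Z$, and they are independent given $X^n$. By Lemma 4(b), replacing $J_i$ by an independent fair bit for every $i\notin T$ changes the law of $(Z_{T^c},V_0,V_T)$ by $o(1)$.

After this replacement, $Z_i$ enters the two views only through the one-time pad $D_i$. The views are then independent of $Z_{T^c}$. Since $Z_{T^c}$ takes at most $2^K$ values, Lemma 2 gives (3).

**Secrecy of the strings.** Fix $T$ and condition on $Z=z$. The keys that protect $M^T$ are independent hashes of $U_i^n$ for $i\notin T$ and of $\tilde U_i$ for all $i$. We verify the hypothesis of Lemma 1 for these at most $2K$ sequences.

*Step 1: a likely event.* A nonempty subfamily of the sequences has the form $S=(U_A^n,\tilde U_B)$, with $(T,A,B)$ admissible. Call the i.i.d. law of $(X^n,Y_{[K]}^n,U_{[K]}'^{\,n})$ the *reference law*. Let $\pi(s|y)$ be the reference probability that $(U_A^n,U_B'^{\,n})=s$ given $Y_T^n=y$.

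Let $\mathcal E$ be the event that there is no abort, all runs are correct, and every such $(A,B)$ satisfies
$$\pi(S|Y_T^n)\le2^{-n(H(U_A,U_B'|Y_T)-\varepsilon)}.\tag{10}$$

Under the reference law, (10) fails with exponentially small probability. This is the lower-tail Chernoff bound for a sum of i.i.d. nonnegative variables with finite mean.

The runs are independent given the channel inputs and outputs. By Lemma 4(c), the actual law of the inputs, outputs and decoys, restricted to correct runs, is at most $(4n^{0.8})^K$ times the reference law. Together with Lemma 4(a), this gives
$$\Pr[\text{no abort, and }\mathcal E\text{ fails}]=o(n^{-2}).\tag{11}$$

*Step 2: the probability of one outcome.* Put $\Theta=(\tau_i,J_i)_i$. Fix $Y_T^n=y$ and all the functions $F_i,G_i$. By Lemma 4(d), $\Theta$ takes at most
$$N=2^{\,n\sum_{j\notin T}H_j+o(n)}$$
values on $\mathcal E$. The $o(n)$ terms here and below are uniform in the values being fixed.

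We bound the conditional probability of $\{\mathcal E,\ S=s,\ \Theta=\theta\}$. We may assume that $(s,y)$ satisfies (10), since otherwise the probability is zero.

An input $x$ can contribute only if every component of $s$ is a candidate for $x$. For such an $x$, the reference probability of $s$ given $x$ is at least
$$2^{-nH(U_A,U_B'|X)-2Kn^{0.6}}.$$
Since $A\cap T=\emptyset$, conditioning also on $y$ does not change this reference probability. Write $I=I(X;U_A,U_B'|Y_T)$. By (10), the contributing inputs have total posterior probability at most
$$\pi(s|y)\,2^{nH(U_A,U_B'|X)+o(n)}\le2^{-n(I-\varepsilon)+o(n)}.$$

Given any such $x$, the runs with receivers outside $T$ are independent of each other and of $Y_T^n$. By Lemma 4(d), the probability that they are all correct and agree with $\theta$ is at most $2^{-n\sum_{j\notin T}H_j+o(n)}$. Multiplying the two bounds gives, for large $n$,
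$$\Pr[\mathcal E,S=s,\Theta=\theta\mid y,F,G]\le\frac{2^{-n(I-2\varepsilon)}}N\le\frac{2^{-k(A)-k(B)-\varepsilon n}}N.$$

*Step 3: extraction.* Apply Lemma 1 with $\sigma=\varepsilon n$, average over $(y,F,G)$, and use (11). It follows that, in executions without an abort, we may replace the keys protecting $M^T$ by fresh uniform strings. This changes their joint law with $(Y_T^n,F,G,\Theta,\kappa)$ by $o(n^{-2})$.

After the replacement, the ciphertexts of $M^T$ reveal nothing about it. The remaining ciphertexts are uniform and independent of all these variables and of $M^T$, because their plaintexts are. After an abort, no ciphertext is sent.

Thus, given $Z=z$, the law of $(M^T,V_T)$ is within $o(n^{-2})$ of one in which $M^T$ is uniform and independent of $V_T$. Since $M^T$ has $O(n)$ bits, Lemma 2 gives $I(M^T;V_T|Z)\to0$.

Finally, $M^T$ is independent of $Z$, and $V_T$ contains $Z_T$. Hence
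$$I(M^T,Z_{T^c};V_T)=I(Z_{T^c};V_T)+I(M^T;V_T|Z).$$
Both terms tend to zero, which proves (2). ∎

## Appendix E: Proofs of the Capacity Results

**Theorem 3.** Averaging (5) over all $T$ of size $t$ gives the upper bound.

For the lower bound, choose $P_X$ attaining $E_t$, take $U_i=Y_i$, and put $f(m)=I(X;Y^{(m)})$. At a common rate $r$, condition (7) reads
$$r\le\frac{f(j+m)-f(j)}m\qquad\text{for }1\le j\le t,\quad1\le m\le2K-j,$$
where $j=|T|$ and $m=|A|+|B|$. By Lemma 3(a), the slope of a chord of $f$ is nonincreasing in both endpoints. All the conditions therefore hold for
$$r=\frac{f(2K)-f(t)}{2K-t}.\tag{12}$$
The numerator equals $E_t-H(X|Y^{(2K)})$, which is at least $E_t-E_{2K}$. This proves the lower bound.

If $\beta>0$, then $\eta\le E_{2K}/E_t\le E_{2K}/E_K=\beta^{K+o(K)}$, by Lemma 3(c). If $\beta=0$, then $E_t=0$. ∎

**Corollary 1.** The right inequality follows from Theorem 3 and Lemma 3(b), with $\gamma=2\sqrt{p(1-p)}$.

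For the left inequality, put
$$L=(1-2p)\log\frac{1-p}p,\qquad v=2^{-2KL-1},$$
and let $Q$ be the output of a BSC with crossover probability $v$. Apply (4) with $|T|=t$, $A=T^c$ and $B=[K]$.

Both terms of (4), and also $H(X|Y_T)$, are concave in $P_X$ and invariant under exchanging the two inputs. The uniform input therefore maximizes them. For this input the chain rule turns the right side of (4) into
$$E_t-h(v)+2I(X;Y_{[K]}|Q).$$
By conditional independence of the outputs and concavity of $h$,
$$I(X;Y_{[K]}|Q)\le K\bigl[h(p+v(1-2p))-h(p)\bigr]\le KvL.$$
Also $h(v)\ge v\log(1/v)=v(2KL+1)$. So the right side of (4) is at most $E_t-v$. Averaging over $T$ completes the proof. ∎

**Theorem 4.** The upper bound is (5), in which one input distribution serves all $T$.

The value $E$ depends only on the number of receivers of each type, truncated at $t$. There are thus finitely many cases, independently of $K$. Fix one with $E>0$, since otherwise there is nothing to prove, and fix an optimal $P_X$.

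Let $c$ be the least value of $I(X;Y|Y_T)$, where $|T|\le t$ and $Y$ is a fresh output of a channel in $\mathcal W$. Then $c>0$, because $H(X|Y_T)\ge E>0$ and the rows are distinct. If $|T|<t$, adding one receiver to $T$ shows that $H(X|Y_T)\ge E+c$.

Put
$$e_m=2|\mathcal X|\gamma^m,\qquad N=2K-t,\qquad r=\frac{E-e_N}{N}=\Theta(1/K).$$
Consider an admissible triple with $m=|A|+|B|\ge1$. The right side of (7) is at least $c$. By Lemma 3(b), it is also at least $H(X|Y_T)-e_m$.

If $mr\le c$, condition (7) holds at the common rate $r$. Otherwise $m>c/r=\Omega(K)$, so $e_m\le r$ for large $K$. It remains to check that $mr+e_m\le H(X|Y_T)$.

- If $|T|=t$ and $m=N$, then $mr+e_m=E$.
- If $|T|=t$ and $m<N$, then $mr+e_m\le Nr\le E$.
- If $|T|<t$, then $mr+e_m\le(2K+1)r\le E+(t+1)r\le E+c$ for large $K$.

Theorem 2 now gives $C_{\rm sym}\ge r$. ∎

**Theorem 5.** For the converse, apply Theorem 1 with an observation $Q$ of signal-to-noise ratio $\rho(B)$. By (9),
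$$R(A)+R(B)\le\Gamma(T,A,B)+\frac12\log\frac{1+2\rho(B)}{1+\rho(B)}\le\Gamma(T,A,B)+\frac12.$$

For achievability, round a standard normal variable toward zero on finite grids of growing range and vanishing mesh. The resulting inputs have finite support and second moment below one, and they converge in law to the standard normal. Write
$$I(X;Y_A,Y_B'|Y_T)=I(X;Y_A,Y_B',Y_T)-I(X;Y_T),$$
where $Y_B'$ denotes fresh outputs. The first term on the right is lower semicontinuous under weak convergence, and the second never exceeds its Gaussian value. The lower limit of the left side is therefore at least $\Gamma(T,A,B)$.

For each such input, sufficiently fine quantizers $g_i$ bring $I(X;U_A,U_B'|Y_T)$ arbitrarily close to its unquantized value. There are finitely many triples and $\mathcal C$ is closed, so Theorem 2 gives the inner bound.

For equal ratios, the argument leading to (12) applies with $f(m)=\frac12\log(1+m\rho)$ and gives the lower bound on $C_{\rm sum}$. For the upper bound, average the converse over $|T|=t$, with $A=T^c$ and $B=[K]$. ∎
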